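\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\ueq}{=^{?}}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{Tight Bounds on the Number of Sum Transformations\\
in the Tiden-Arnborg Algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that the Tiden-Arnborg algorithm for unification modulo
one-sided distributivity performs $\Theta(m\,2^{p/2})$ sum
transformations in the worst case on systems with $m\ge1$ products and
$p\ge1$ sums. For unifiable systems we find the exact maximum, and give
examples that reach it in whatever order the transformations are
applied. For systems of $s$ equations this raises the known lower bound
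from $\Omega(2^{s/3})$ to $\Omega(2^{s/2})$ and supplies a matching
upper bound.
\end{abstract}

\section{Introduction}

Unification modulo an equational theory is a basic operation in theorem
proving and in the symbolic analysis of
protocols; see~\cite{BS} for the general theory. For two-sided
distributivity the problem was proved decidable by
Schmidt-Schau{\ss}~\cite{SS}. The one-sided axiom
\[ x\times(y+z)=x\times y+x\times z, \]
which also describes an encryption that is homomorphic over a second
operator, had been treated earlier by Tiden and Arnborg~\cite{TA}.

The cost of their algorithm is governed by the number of \emph{sum
transformations} it performs. According to the original analysis, an
input with $m$ products and $p$ sums needs at most $mp$ of them.
Narendran, Marshall and Mahapatra~\cite{NMM} refuted this with unifiable
systems $\sigma(n)$ that have $n+2$ products and $2n+3$ sums and take
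$2^{n+3}-(n+4)$ transformations. In terms of the number $s=m+p$ of
equations, this is $\Theta(2^{s/3})$. Marshall and Narendran~\cite{MN}
and Marshall, Meadows and Narendran~\cite{MMN} later showed that
unifiability can be decided in polynomial time by a different algorithm,
based on string compression. For the original algorithm, $\sigma(n)$ is
still the lower bound quoted in~\cite{MMN}. We know of no stronger one,
and of no upper bound that has replaced~$mp$.

The purpose of this paper is to find the correct replacement. Define
$f(0)=0$ and, for $k\ge0$,
\[ f(2k+1)=2\cdot2^k-1,\qquad f(2k+2)=3\cdot2^k-1,\qquad
   g(2k+5)=9\cdot2^k-1, \]
and put $g(p)=f(p)$ if $p$ is even or $p\le3$. The first values are
\[
\begin{array}{c|cccccccccc}
p   &0&1&2&3&4&5&6&7&8&9\\ \hline
f(p)&0&1&2&3&5&7&11&15&23&31\\
g(p)&0&1&2&3&5&8&11&17&23&35
\end{array}
\]
We prove the following for all $m,p\ge1$.
\begin{itemize}
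\item On unifiable systems the largest possible number of sum
transformations is exactly $m\,f(p)$. There is a system on which every
order of application takes this many.
\item On arbitrary systems the number is at most $m\,g(p)$, and for no
$p$ can the coefficient $g(p)$ be lowered. The bound is attained when
$p$ is even or $p\le3$. For odd $p\ge5$ we determine the maximum only up
to an additive error smaller than $g(p)$.
\item Every unifier of our extremal unifiable system needs more than
$m\,f(p)/3$ operator nodes when it is written as a term dag. Thus the
order of the lower bound applies to any algorithm that returns a unifier
in this form.
\end{itemize}
In particular the worst case is $\Theta(2^{s/2})$, and the bound $mp$ is
valid precisely when $p\le3$.

We take the language of peaks and lateral edges from~\cite{NMM}. The
view of a class of variables as a tree with a single sink, and the
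treatment of the classes from the top down, appear in~\cite{MN,MMN}. Our
examples use the familiar device of repeated doubling. The main new
ingredient is the accounting in Lemmas~\ref{links} and~\ref{heights},
which shows that nothing grows faster than doubling at a cost of two
sums.

\subsection{The Tiden-Arnborg Algorithm}

We recall the algorithm in the form used in~\cite{NMM}. Unification is
elementary, so a \emph{system} may be taken to be a finite set of
\emph{variable equations} $U\ueq V$, \emph{sums} $U\ueq X+Y$ and
\emph{products} $U\ueq V\times W$ between variables. We call $X$ and $Y$
the \emph{children} of the sum, and $V$ the \emph{label} of the product.
Equations $U\ueq U$ are discarded. There are four rules.
\begin{itemize}
\item[(a)] Given $U\ueq V$, where $U$ occurs in another equation,
replace $U$ by $V$ in all other equations.
\item[(b)] Given two products $U\ueq V\times W$ and $U\ueq V'\times W'$,
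replace the second by $V\ueq V'$ and $W\ueq W'$.
\item[(c)] Do the same for two sums with a common left side.
\item[(d)] Given $U\ueq V\times W$ and $U\ueq X+Y$, replace the sum by
\[ W\ueq W_1+W_2,\qquad X\ueq V\times W_1,\qquad Y\ueq V\times W_2, \]
where $W_1$ and $W_2$ are fresh.
\end{itemize}
A system is \emph{simple} if none of (a)--(c) applies. A \emph{peak} of a
simple system is a variable that is the left side of both a sum and a
product. A \emph{sum transformation} applies (d) at a peak and then
applies (a)--(c) until the system is simple again. Rules (a)--(c) never
increase the number of sums or products, so we assume that the input is
simple.

\begin{definition}
The \emph{dependency graph} of a system has an edge from the left side
of each sum or product to each of its two arguments. The edge $U\to W$
of a product $U\ueq V\times W$ is called \emph{lateral}. A \emph{class}
is a connected component of the graph of lateral edges, with directions
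ignored. The \emph{propagation graph} has the classes as vertices. For
every sum it has edges from the class of the left side to the classes of
the two children. A system is \emph{acyclic} if neither graph has a
directed cycle; loops count as cycles.
\end{definition}

The algorithm applies sum transformations as long as the system is
acyclic and has a peak. It does not prescribe which peak to use, so we
allow every choice.

\begin{definition}
A \emph{run} of \emph{length} $N$ from $S_0$ is a sequence
$S_0,\dots,S_N$ of simple systems in which $S_0,\dots,S_{N-1}$ are
acyclic and each $S_{i+1}$ arises from $S_i$ by a sum transformation.
The run is \emph{complete} if $S_N$ is not acyclic or has no peak.
\end{definition}

We use two results of Tiden and Arnborg~\cite{TA}, which are also
reviewed in~\cite[Sections 4 and 5.3]{MMN}.
\begin{itemize}
\item[(T1)] A sum transformation preserves the set of unifiers, up to
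the values of the fresh variables.
\item[(T2)] A unifiable simple system is acyclic. An acyclic simple
system without a peak is unifiable, and back substitution gives its most
general unifier.
\end{itemize}

\section{Worst-Case Examples}

As in~\cite{NMM}, a single variable $T$ serves as the label of every
product in our examples.

\begin{definition}\label{tau}
Let $m,p\ge1$, and write $p=2k+j$ with $j\in\{1,2\}$. The system
$\tau(m,p)$ consists of
\begin{align*}
z_i&\ueq T\times z_{i+1} &&(0\le i<m),\\
x_i&\ueq x_{i+1}+v_{i+1} &&(0\le i<k),\\
y_i&\ueq v_{i+1}+y_{i+1} &&(0\le i<k),\\
x_i&\ueq x_{i+1}+x_{i+1} &&(k\le i<k+j),
\end{align*}
where $z_0$ stands for $x_0$ and $z_m$ stands for $y_0$.
\end{definition}

This is a simple system with $m$ products and $p$ sums. Its products
form a lateral path from $x_0$ to $y_0$. The sums for $x_i$ and $y_i$
make two copies of the path from $x_i$ to $y_i$, and the shared variable
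$v_{i+1}$ joins the copies end to end. The last $j$ sums each travel
along a path of the greatest length so obtained.

A second family is needed only for inputs that may fail to be unifiable.

\begin{definition}\label{tauprime}
Let $m\ge2$ and $p=2k+5$ with $k\ge0$. With a new variable $x'$, put
\[ \tau'(m,p)=\tau(m-1,p-1)\cup
   \{\,x'\ueq T\times x_k,\ \ x'\ueq y_{k+1}+y_{k+1}\,\}. \]
\end{definition}

This system is also simple, with $m$ products and $p$ sums. We shall see
that $\tau(m,p)$ is a worst case among unifiable systems, and that
$\tau'(m,p)$ accounts for the difference between $f$ and $g$.

\section{Proof}

Fix a run from a simple system $S_0$ with $m$ products and $p$ sums. We
follow it one rule application at a time.

A \emph{node} is a set of variables that are equivalent under the
current variable equations. We read sums and products as equations
between nodes, count coinciding equations once, and ignore nodes that
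occur in no sum or product. In a simple system only one variable of each
node occurs in sums and products, so this does not affect the two graphs
or the peaks. A variable will also denote the node containing it. A node
is \emph{original} if it contains a variable of $S_0$.

On nodes, rule (a) does nothing. An application of (b) or (c) either
does nothing or is a \emph{fold}: for two equations $U\ueq V\circ W$ and
$U\ueq V'\circ W'$ with the same operator $\circ$, it identifies $V$ with
$V'$ and $W$ with $W'$. (The name comes from the similar operation on
graphs in~\cite{St}.)

Number the sums of $S_0$ as $U_e\ueq X_e+Y_e$ for $1\le e\le p$, and
place a \emph{token} $e$ on the $e$th sum. We also call it the token of
$U_e$. When rule (d) replaces a sum by $W\ueq W_1+W_2$, all tokens on the
old sum \emph{move} to the new one. When sums come to coincide, their
tokens are pooled. Thus every sum carries a nonempty set of tokens,
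called its \emph{bundle}. Let $d_e$ be the number of moves that token $e$
has made so far. Each sum transformation moves at least one token, so the
number of transformations so far is at most $\sum_e d_e$.

\begin{lemma}\label{paths}
The following hold at every moment of the run.
\begin{enumerate}
\item If token $e$ lies on $P\ueq Q+R$, then there are directed lateral
walks of length $d_e$ from $U_e$ to $P$, from $X_e$ to $Q$, and from
$Y_e$ to $R$.
\item The products of $S_0$ are still present, and every label is
original.
\item A node with no outgoing lateral edge is original or is a child of
a current sum.
\end{enumerate}
\end{lemma}

\begin{proof}
All three statements hold initially and survive the identification of
nodes. Suppose that (d) is applied to $P\ueq V\times W$ and $P\ueq Q+R$.
The edges $P\to W$, $Q\to W_1$ and $R\to W_2$ extend the three walks of
each token that moves. No product is removed, and the new products reuse
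the label $V$. The fresh nodes are children of the new sum. The only
nodes that can cease to be children are $Q$ and $R$, and both now have an
outgoing lateral edge.
\end{proof}

In a simple system each node has at most one outgoing lateral edge.
Token $e$ therefore lies $d_e$ steps along the unique lateral walk out of
$U_e$, and it is at a peak exactly when that walk continues further.

The system may acquire exponentially many nodes. The next definition
records the connections between its original nodes with at most $m+2p$
sets.

\begin{definition}
Each product $U\ueq V\times W$ of $S_0$ gives a \emph{product link}
$\{U,W\}$. Each current bundle $\beta$ gives the two links
$\{X_e:e\in\beta\}$ and $\{Y_e:e\in\beta\}$. Links are counted with
multiplicity. Two original nodes are \emph{linked} if they are equal, or
if they are joined by a chain of links in which consecutive links share a
node.
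\end{definition}

By Lemma~\ref{paths} every link lies within one class. The two links of
a bundle lie in the classes of the two children of its sum.

\begin{lemma}\label{links}
At every moment of the run, any two original nodes in the same class are
linked.
\end{lemma}

\begin{proof}
Initially every lateral edge is a product link. Rule (d) attaches each
of its two fresh nodes to an existing node by one lateral edge. It
neither joins two classes nor changes a link.

Consider a fold of $U\ueq V\circ W$ and $U\ueq V'\circ W'$. The original
nodes after the fold are the images of those before it, and every link is
mapped into a link. Hence linked nodes stay linked. The fold unites the
class of $V$ with that of $V'$, and the class of $W$ with that of $W'$.
Whenever two different classes are united, it suffices to find an
original node in each such that these two nodes are linked after the
fold.

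If $\circ$ is $\times$, then $W$ and $W'$ already belong to the class of
$U$. The labels $V$ and $V'$ are original, and they become equal. If
$\circ$ is $+$, choose tokens $e$ and $e'$ on the two sums. By
Lemma~\ref{paths}, $X_e$ is in the class of $V$ and $X_{e'}$ is in the
class of $V'$. After the fold $e$ and $e'$ share a bundle, so $X_e$ and
$X_{e'}$ share a link. The same argument applies to $Y_e$ and $Y_{e'}$.
\end{proof}

We also need some inequalities for $f$ and $g$.

\begin{lemma}\label{numbers}
Let $\varphi$ be $f$ or $g$, and let $r,u,c\ge0$ be integers. Then
$\varphi$ is increasing, $\varphi(r)\ge r$, and
\begin{align}
\varphi(r+c)&\ge 2u\,\varphi(r)+c-u &&\text{if } c\ge2u,\label{n1}\\
g(r+c)&\ge 2u\,g(r)+c-u+r &&\text{if } c\ge2u+1.\label{n2}
\end{align}
\end{lemma}

\begin{proof}
We start from
\[ \varphi(r+1)\ge\varphi(r)+1,\qquad
   \varphi(r+2)\ge2\varphi(r)+1,\qquad
   g(r+3)\ge2g(r)+r+2. \]
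For $r\le5$ these can be read from the table in the introduction. For
$r\ge4$ we have $\varphi(r+2)=2\varphi(r)+1$, which carries each of them
from $r$ to $r+2$.

The first inequality shows that $\varphi$ is increasing and
$\varphi(r)\ge r$. It also reduces \eqref{n1} to the case $c=2u$ and
\eqref{n2} to the case $c=2u+1$. For $u=0$ both are now clear, and for
$u=1$ they are the second and third inequalities above. When $u\ge1$ is
increased by one, and $c$ by two, the left side at least doubles. The
right side grows by $2\varphi(r)+1$ (with $\varphi=g$ in \eqref{n2}),
which is at most its previous value. Induction on $u$ finishes the proof.
\end{proof}

In an acyclic simple system each class is a tree whose lateral edges
point toward a unique \emph{root}. The \emph{height} $h(U)$ of a node is
its distance from the root of its class. We write $h_e=h(U_e)$. If token
$e$ lies on $P\ueq Q+R$, then Lemma~\ref{paths} gives
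\begin{equation}\label{shift}
h_e=d_e+h(P),\qquad h(X_e)=d_e+h(Q),\qquad h(Y_e)=d_e+h(R).
\end{equation}

\begin{lemma}\label{heights}
In every acyclic system $S$ of the run we have $\sum_e h_e\le m\,g(p)$.
If moreover $S$ has no peak, then $\sum_e h_e\le m\,f(p)$.
\end{lemma}

\begin{proof}
Let $\varphi=f$ if $S$ has no peak, and $\varphi=g$ otherwise. Order the
classes $C_1,\dots,C_q$ so that every edge of the propagation graph
increases the index. A bundle and its tokens are said to be in the class
of the left side of their sum. For a token $e$ this is also the class of
$U_e$. If $S$ has no peak, the left side of every sum is a root, so each
class has at most one bundle.

For a bundle $\beta$ put
\[ b_\beta=\min_{e\in\beta}h_e,\qquad
   \omega_\beta=\max_{e\in\beta}h_e-b_\beta. \]
The \emph{width} of a link is the difference between the largest and
smallest heights of its nodes. Product links have width $1$. By
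\eqref{shift}, both links of $\beta$ have width $\omega_\beta$. They lie
in later classes than $\beta$. Let $\ell_i$ be the total width of the
links in $C_i$. For $1\le i\le q+1$ define:
\begin{itemize}
\item $p_i$, the number of tokens in $C_i,\dots,C_q$, and $H_i$, the sum
of $h_e$ over these tokens;
\item $L_i$, the total width of those links in $C_i,\dots,C_q$ that are
product links or come from bundles in $C_1,\dots,C_{i-1}$;
\item $t_i$, the largest $b_\beta$ over the bundles in
$C_1,\dots,C_{i-1}$.
\end{itemize}
A maximum over the empty set is taken to be $0$. Then $p_1=p$, $L_1=m$
and $t_1=0$. Every link in $C_i$ is counted in $L_i$, so
\begin{equation}\label{budget}
\ell_i\le L_i,\qquad
L_{i+1}=L_i-\ell_i+2\sum_{\beta\text{ in }C_i}\omega_\beta .
\end{equation}

We first show that any original nodes $A,B$ of $C_i$ satisfy
\begin{equation}\label{range}
|h(A)-h(B)|\le\ell_i,\qquad h(A)\le t_i+\ell_i .
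\end{equation}
By Lemma~\ref{links} the two nodes are linked. A shortest chain between
them stays in $C_i$ and repeats no link, which gives the first
inequality. For the second, it is then enough to find an original node of
height at most $t_i$ in $C_i$. If the root is original, take the root.
Otherwise, by Lemma~\ref{paths}, the root is a child of a sum, say the
left child. The bundle $\beta$ of this sum is in an earlier class. Choose
$e\in\beta$ with $h_e=b_\beta$. Then $X_e$ lies in $C_i$, and
\eqref{shift} gives $h(X_e)=d_e\le h_e\le t_i$.

Next we prove, by downward induction on $i$, that
\begin{equation}\label{potential}
H_i\le\varphi(p_i)\,L_i+p_i\,t_i .
\end{equation}
The case $i=1$ is the statement of the lemma. For $i=q+1$ both sides
vanish. Let $i\le q$, let $c$ be the number of tokens in $C_i$, and write
$r=p_{i+1}$, $t=t_i$ and $\ell=\ell_i$. Below, $\beta$ ranges over the
bundles in $C_i$. Put $a_\beta=\max(b_\beta-t,0)$, so that
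$t_{i+1}=t+\max_\beta a_\beta$. From \eqref{range} we obtain
\[ 0\le a_\beta\le\ell,\qquad
   \omega_\beta\le\ell-a_\beta,\qquad
   \sum_{e\in\beta}h_e\le|\beta|\,t+(|\beta|-1)\ell+a_\beta. \]
Here the bound on $\omega_\beta$ uses the first part of \eqref{range} if
$a_\beta=0$, and the second part if $a_\beta>0$. Also $\omega_\beta=0$
when $|\beta|=1$. Together with \eqref{budget} and the induction
hypothesis, these facts give
\[ H_i\le(r+c)\,t+\varphi(r)(L_i-\ell)+\Phi(a), \]
where
\[ \Phi(a)=\sum_\beta\bigl((|\beta|-1)\ell+a_\beta\bigr)
   +2\varphi(r)\sum_{|\beta|\ge2}(\ell-a_\beta)
   +r\max_\beta a_\beta . \]
Since $L_i\ge\ell$ and $\varphi(r)\le\varphi(r+c)$, it remains to show
that $\Phi(a)\le\varphi(r+c)\,\ell$.

This is clear if $\ell=0$ or $c=0$. Otherwise, regard $\Phi$ as a
function of real numbers $a_\beta\in[0,\ell]$. It is convex, so it
suffices to consider points at which every $a_\beta$ is $0$ or $\ell$. At
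such a point, let $u$ be the number of bundles with $|\beta|\ge2$ and
$a_\beta=0$. The first sum in $\Phi$ is at most $(c-u)\ell$, and the
second term equals $2u\,\varphi(r)\,\ell$.

If all $a_\beta$ are $0$, the last term vanishes and $c\ge2u$, so
\eqref{n1} gives the required bound. If some $a_\beta$ equals $\ell$, the
last term is $r\ell$. That bundle is not among the $u$ just counted, so
$c\ge2u+1$. For $\varphi=g$ we apply \eqref{n2}. For $\varphi=f$ it is
the only bundle in $C_i$, so $u=0$ and
$\Phi\le(c+r)\ell\le f(r+c)\,\ell$. This proves \eqref{potential}.
\end{proof}

\begin{lemma}\label{upper}
Every run from $S_0$ has length at most $m\,g(p)$. If $S_0$ is
unifiable, every run has length at most $m\,f(p)$.
\end{lemma}

\begin{proof}
Let the run have length $N\ge1$. The system $S_{N-1}$ is acyclic and has
a peak. In it, \eqref{shift} gives $h_e\ge d_e$ for all tokens, with
strict inequality for a token at a peak. Hence
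\[ N\le1+\sum_e d_e\le\sum_e h_e\le m\,g(p). \]
In particular every run extends to a complete one. If $S_0$ is
unifiable, then by (T1) and (T2) the last system of a complete run is
acyclic, and so it has no peak. In that system
$\sum_e d_e=\sum_e h_e\le m\,f(p)$.
\end{proof}

We turn to the two families of examples.

\begin{lemma}\label{lower}
The system $\tau(m,p)$ is unifiable, and every complete run from it has
length $m\,f(p)$.
\end{lemma}

\begin{proof}
Write $p=2k+j$ as in Definition~\ref{tau}. We give each node other than
$T$ two coordinates, its \emph{level} and its \emph{rank}:
\begin{gather*}
z_i:(0,\,m-i)\quad(0\le i\le m),\qquad
x_i:(i,\,m2^{\min(i,k)})\quad(0\le i\le k+j),\\
v_i:(i,\,m2^{i-1})\quad(1\le i\le k),\qquad
y_i:(i,\,0)\quad(0\le i\le k).
\end{gather*}
Put $\delta_i=m2^i$ for $i<k$, and $\delta_i=0$ for $i\ge k$. The
following conditions hold initially.
\begin{itemize}
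\item[(i)] Every label is $T$, and $T$ occurs only as a label.
\item[(ii)] If $U\ueq T\times W$ and $U$ has coordinates $(i,r)$, then
$W$ has coordinates $(i,r-1)$.
\item[(iii)] If $U\ueq X+Y$ and $U$ has coordinates $(i,r)$, then $X$ and
$Y$ have coordinates $(i+1,r+\delta_i)$ and $(i+1,r)$.
\end{itemize}
When (d) is applied, give $W_1$ and $W_2$ the coordinates that (iii)
prescribes for the children of $W$. The two new products then satisfy
(ii). By (i)--(iii), a fold identifies only $T$ with $T$, or nodes with
equal coordinates. So the conditions persist, and all ranks remain
nonnegative.

Every class other than $\{T\}$ lies on one level, and propagation edges
raise the level. A dependency edge either ends in the sink $T$, or raises
the level, or keeps the level and lowers the rank. All systems of a run
are therefore acyclic. A complete run exists by Lemma~\ref{upper}, and it
ends without a peak. By (T1) and (T2), $\tau(m,p)$ is unifiable.

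Consider the last system of any complete run. Every token lies at the
root of its class. Each $y_i$ has rank $0$, so it is always a root and
its token, if it has one, has never moved. We claim that for
$0\le i\le k$ there is a lateral path of length $m2^i$ from $x_i$ to
$y_i$. For $i=0$ it is given in the input. Suppose the claim holds for
some $i<k$. Then the token of $x_i$ has made $m2^i$ moves and lies on the
sum $y_i\ueq v_{i+1}+y_{i+1}$. Lemma~\ref{paths} provides paths of length
$m2^i$ from $x_{i+1}$ to $v_{i+1}$ and from $v_{i+1}$ to $y_{i+1}$. This
proves the claim for $i+1$.

Thus the token of $x_i$ has made $m2^i$ moves for $0\le i\le k$. If
$j=2$, Lemma~\ref{paths} also gives a path of length $m2^k$ out of
$x_{k+1}$, so the token of $x_{k+1}$ has made at least $m2^k$ moves. The
token of $x_i$ always stays on level $i$, so no two of these tokens ever
move together. The length of the run is therefore at least
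\[ m(2^k-1)+j\,m2^k=m\,f(p). \]
Lemma~\ref{upper} gives equality.
\end{proof}

\begin{lemma}\label{lowerprime}
For $m\ge2$ and odd $p\ge5$, there is a run of length $(m-1)g(p)+1$ from
$\tau'(m,p)$.
\end{lemma}

\begin{proof}
Write $p=2k+5$, $\mu=m-1$ and $\ell=\mu2^k$. The subsystem
$\tau(\mu,p-1)$ has pairs of sums on levels $0,\dots,k$ and single sums
with left sides $x_{k+1}$ and $x_{k+2}$. We apply sum transformations in
four phases.
\begin{enumerate}
\item For $i=0,\dots,k$ in turn, move the token of $x_i$ exactly
$\mu2^i$ times.
\item Move the token of $x'$ exactly $\ell$ times.
\item Move the token of $x_{k+1}$ exactly $3\ell$ times, and then do the
same with the token of $x_{k+2}$.
\item Move the token of $x'$ once more.
\end{enumerate}
The number of steps is $\mu(2^{k+1}-1)+7\ell+1=\mu\,g(p)+1$. We must
check that the system is acyclic before each step, and that each step is
available.

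Give the subsystem the coordinates from the proof of Lemma~\ref{lower},
and give $x'$ the coordinates $(k,\ell+1)$. Negative ranks are now
allowed. Conditions (i)--(iii) hold with one exception: if the sum
carrying the token of $x'$ has its left side at $(k,r)$, then both its
children are at $(k+1,r-\ell-1)$. These modified conditions still imply
acyclicity. As before, they are preserved by rule (d) and by every fold
that does not involve the exceptional sum.

Assign to a token the coordinates of the left side of its sum. A move
keeps the level of the token and lowers its rank by one. In phase~1 the
token of $x_i$ reaches rank $0$ only with its last move, so the token of
$y_i$ is never moved. During phase~1 the token of $x'$ has rank $\ell+1$,
and the other two tokens on level $k$ have rank at most $\ell$. During
phases 2 and~3 it has rank at least $1$, and the other two have rank $0$.
Hence the exceptional sum does not share its left side with another sum
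before phase~4, and the system is acyclic before every step.

For availability we use the remark after Lemma~\ref{paths}. In phase~1
the token of $x_i$ travels along a path of length $\mu2^i$ and joins the
token of $y_i$. As in Lemma~\ref{lower}, this creates a path of length
$\mu2^{i+1}$ from $x_{i+1}$ to $y_{i+1}$. After phase~1 there is a path
of length $\ell+1$ from $x'$ to $y_k$, which permits phases 2 and~4.
There is also a path of length $2\ell$ from $x_{k+1}$ to $y_{k+1}$.
Phase~2 creates a path of length $\ell$ out of $y_{k+1}$, so the token of
$x_{k+1}$ can then move $3\ell$ times. These moves create a path of
length $3\ell$ out of $x_{k+2}$, which permits the rest of phase~3.
\end{proof}

\begin{theorem}\label{main}
Let $m,p\ge1$, and consider simple systems with $m$ products and $p$
sums.
\begin{enumerate}
\item On unifiable systems, the maximum number of sum transformations
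performed by the Tiden-Arnborg algorithm is exactly $m\,f(p)$. On
$\tau(m,p)$ it performs this many, however the peaks are chosen.
\item On arbitrary systems, the maximum over all inputs and all choices
of peaks is exactly $m\,g(p)$ if $p$ is even or $p\le3$. For odd $p\ge5$
it is at least $(m-1)g(p)+1$ and at most $m\,g(p)$.
\end{enumerate}
In both cases the maximum is $\Theta(m\,2^{p/2})$.
\end{theorem}

\begin{proof}
The upper bounds are Lemma~\ref{upper}. The lower bounds are
Lemmas~\ref{lower} and~\ref{lowerprime}, with the case $m=1$ for odd
$p\ge5$ covered by the former. The last assertion follows because
$f(p)\le g(p)\le\frac87f(p)$ and $f(p)=\Theta(2^{p/2})$.
\end{proof}

Letting $m$ grow shows that the coefficient $g(p)$ is optimal for every
$p$. For odd $p\ge5$ and $m\ge9$ we have $(m-1)g(p)+1>m\,f(p)$, so in
that range non-unifiable inputs are strictly worse than unifiable ones.

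\begin{corollary}\label{size}
Among unifiable simple systems with a total of $s\ge4$ sums and products,
the maximum number of sum transformations is
\[ 3\cdot2^{s/2-1}-2\quad(s\text{ even}),\qquad
   9\cdot2^{(s-5)/2}-3\quad(s\text{ odd}). \]
Among all simple systems of that size it is at most $8/7$ times as large.
\end{corollary}

\begin{proof}
If $m=0$ or $p=0$ there is no peak, so we maximize $m\,f(s-m)$ over
$1\le m<s$. For $m\ge4$ we have $(m-2)f(p+2)\ge2(m-2)f(p)\ge m\,f(p)$,
so it is enough to compare $m=1,2,3$. For even $s$ the three values are
$2K-1$, $3K-2$ and $3K-3$, where $K=2^{s/2-1}$. For odd $s$ they are
$6K-1$, $8K-2$ and $9K-3$, where $K=2^{(s-5)/2}$. The last claim follows
from $g\le\frac87f$.
\end{proof}

The same analysis bounds the unifiers themselves. We measure a term dag
by its number of operator nodes.

\begin{corollary}\label{dags}
Let $m,p\ge1$, and let $S$ be a unifiable simple system with $m$
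products and $p$ sums.
\begin{enumerate}
\item $S$ has a most general unifier with a dag of size at most
$4m\,f(p)$.
\item If $S$ has a unifier whose terms have depth at most $D$, then every
run from $S$ has length at most $pD$.
\item Every dag for every unifier of $\tau(m,p)$ has size greater than
$m\,f(p)/3$.
\end{enumerate}
\end{corollary}

\begin{proof}
A sum transformation adds at most two products and does not increase the
number of sums. The last system of a complete run therefore gives a dag
of size at most $m+p+2m\,f(p)\le4m\,f(p)$. This proves the first part.

Let $\rho(t)$ be the length of the rightmost branch of the term $t$. Thus
$\rho$ is $0$ on variables and $\rho(t\circ t')=1+\rho(t')$ for both
operators. Both sides of the axiom have the value $2+\rho(z)$, so $\rho$
is invariant modulo the theory. By (T1), a unifier $\theta$ of $S$ extends
to a unifier of the last system of any complete run. The value of $\rho$
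under this unifier drops by one along every lateral edge. By
Lemma~\ref{paths}, $\rho(\theta(U_e))\ge d_e$ for every token $e$.
Summing over $e$ proves the second part.

In $\tau(m,p)$, with $p=2k+j$, the token of $x_k$ makes $m2^k$ moves.
Hence $\theta(x_k)$ has a branch of length at least $m2^k>m\,f(p)/3$. The
operator nodes on one branch are distinct nodes of any dag.
\end{proof}

\section{An Illustrated Example}

The system $\tau(1,4)$ has five equations:
\[ x_0\ueq T\times y_0,\quad x_0\ueq x_1+v_1,\quad y_0\ueq v_1+y_1,\quad
   x_1\ueq x_2+x_2,\quad x_2\ueq x_3+x_3. \]
By Theorem~\ref{main}, no system with fewer sums and products violates
the bound $mp$. Its only peak is $x_0$. The table shows one complete run.
In each row the sum at the peak is removed, and the fresh variables are
shown after folding.
\[
\begin{array}{c|c|l|l}
\text{step}&\text{peak}&\text{the sum moves to}&\text{new products}\\ \hline
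1&x_0&y_0\ueq v_1+y_1&x_1\ueq T\times v_1,\quad v_1\ueq T\times y_1\\
2&x_1&v_1\ueq w_1+w_1&x_2\ueq T\times w_1\\
3&v_1&y_1\ueq w_2+w_2&w_1\ueq T\times w_2\\
4&x_2&w_1\ueq w_3+w_3&x_3\ueq T\times w_3\\
5&w_1&w_2\ueq w_4+w_4&w_3\ueq T\times w_4
\end{array}
\]
In step~1 the tokens of $x_0$ and $y_0$ meet, and the single lateral edge
is doubled. Each of the other two tokens then moves twice, for a total of
$5=f(4)$ steps. Apart from $\{T\}$, the final classes are
\[
\begin{array}{ll}
C_1:\ x_0\to y_0, & C_2:\ x_1\to v_1\to y_1,\\
C_3:\ x_2\to w_1\to w_2,\qquad & C_4:\ x_3\to w_3\to w_4.
\end{array}
\]

We can follow the proof of Lemma~\ref{heights} on this system. At $C_1$
we have $(p_1,L_1,t_1)=(4,1,0)$. The bundle of $C_1$ has two tokens, with
heights $h_e$ equal to $1$ and $0$. It gives the links $\{x_1,v_1\}$ and
$\{v_1,y_1\}$, each of width $1$, and so $(p_2,L_2,t_2)=(2,2,0)$. The
bundle of $C_2$ is a single token with $h_e=2$. Its links have width $0$,
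but it passes its height on to the next class, and
$(p_3,L_3,t_3)=(1,0,2)$. The right side of \eqref{potential} takes the
values $5$, $4$ and $2$, which are exactly $H_1$, $H_2$ and $H_3$.

For a larger comparison, the system $\sigma(18)$ of~\cite{NMM} has $59$
equations and takes $2{,}097{,}130$ transformations. The system
$\tau(3,56)$ also has $59$ equations and takes $1{,}207{,}959{,}549$,
the maximum for a unifiable system of this size.

\section{Conclusions}

The bound $mp$ for the Tiden-Arnborg algorithm should be replaced by
$m\,f(p)$ on unifiable inputs and by $m\,g(p)$ in general, and neither
coefficient can be improved. The algorithm is thus linear in the number
of products, as measured by sum transformations, and its exponential
behaviour comes from the sums alone. By Corollary~\ref{dags}, its
worst-case number of transformations is within a constant factor of the
output size that any algorithm must produce if it returns a term dag.
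This restriction does not apply to compressed unifiers or to the decision
problem, which is solved in polynomial time in~\cite{MN,MMN}.

One case is not settled exactly. For odd $p\ge5$ and inputs that are not
unifiable, our two bounds differ by up to $g(p)-1$. We do not know
whether the maximum over all inputs is always the larger of $m\,f(p)$ and
$(m-1)g(p)+1$.

\end{document}
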